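# On the Limits of Mitigation for the Knowledge Gradient Policy in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edwards, Fearnhead and Glazebrook showed that the Knowledge Gradient (KG) policy pulls dominated arms in exponential family bandits whose rewards are bounded below. They proposed three repairs, NKG, PKG and KGI. We determine how much such repairs can achieve for nonnegative rewards, as measured by the worst-case ratio of the optimal return to a policy's return. Let $K$ be the effective horizon and $N$ the smaller of $K$ and the number of arms. Every policy which explores only when one observation would repay the cost loses a factor $(1-o(1))\ln N$ on Bernoulli bandits and a factor $e$ on Exponential bandits. Both bounds are exact. KGI attains them, and it loses at most $(1+o(1))\ln N$ in every family. Unrepaired KG also attains the Bernoulli bound and loses at most $(e+o(1))\ln N$ in every family. In contrast NKG, which forbids dominated actions, can earn less than KG by a factor of order $K$.

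## 1 Introduction

In a Bayesian multi-armed bandit (MAB) each pull yields both a reward and information. Under geometric discounting the Gittins index (GI) policy balances the two optimally; see Gittins et al. (2011). Its indices are costly to compute, and a popular substitute is the knowledge gradient (KG), which values only the next observation. KG comes from the ranking and selection work of Gupta and Miescke (1996) and Frazier et al. (2008). Ryzhov et al. (2012) carried it over to online problems.

Edwards et al. (2016) found that, for rewards bounded below, KG may pull an arm which has both a lower mean and less to reveal than another. They introduced three variants which avoid this, and these compared favourably with KG in their experiments. This leaves open how much can be gained by repairing KG while keeping its short lookahead, and whether removing dominated actions is safe. We answer both questions in the worst case.

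That one observation can understate the value of learning is well known. Frazier and Powell (2010) study the effect, and Russo and Van Roy (2014) show that KG can fail to explore. Quantitative guarantees have mainly concerned offline KG. Wang and Powell (2016) obtain one under submodularity assumptions, and Li and Gao (2022) give finite-time bounds for Gaussian rewards. Astudillo et al. (2021) show that expected improvement has an unbounded approximation ratio when evaluation costs vary. The constant-factor policies of Guha and Munagala (2013) solve each arm's dynamic program in full. We know of no earlier nontrivial multiplicative guarantee for online KG or for its three variants.

Section 2 sets out the model and summarises the results. Section 3 shows that prohibiting dominated actions can forfeit almost the whole return. Section 4 gives lower bounds for all policies with limited lookahead. In Section 5 we bound the Gittins index by a logarithmic multiple of the KG index, uniformly over families and priors. Section 6 uses this to show that the one-step lower bounds are attained, and Section 7 concludes.

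## 2 Exponential family bandits with nonnegative rewards

### 2.1 The model

There are $k$ independent arms, the horizon is infinite and the discount factor is $\gamma\in(0,1)$. Write
$$K=\frac1{1-\gamma},\qquad H=\gamma K=K-1,\qquad N=\min(k,K).$$
Rewards come from a nondegenerate family with densities $e^{\theta y-\psi(\theta)}$, support in $[0,\infty)$ and open natural parameter space $\Theta$. Rewards which are bounded below can be made nonnegative by a translation, which changes none of the policies.

An arm in state $(\Sigma,n)$ has prior density proportional to $e^{\Sigma\theta-n\psi(\theta)}$, where $n>0$ and $\mu=\Sigma/n$ lies in the range of $\psi'$. Its true mean $m=\psi'(\theta)$ satisfies $Em=\mu$ (Diaconis and Ylvisaker, 1979). A reward $y$ moves the state to $(\Sigma+y,n+1)$. We write $\mu^{+d}$ for the posterior mean after $d$ more pulls.

For Bernoulli rewards $m\sim Beta(\Sigma,n-\Sigma)$. For Exponential rewards $\Sigma/m\sim Gamma(n+1,1)$ and, for $x\ge\Sigma/(n+1)$,
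$$P(\mu^{+1}>x)=\Big(\frac{\Sigma}{(n+1)x}\Big)^{n+1},\qquad E(\mu^{+1}-x)^+=\frac xn\,P(\mu^{+1}>x).\tag{2.1}$$

Let $r_t$ be the posterior mean of the arm pulled at time $t$, and let $M_t$ be the largest posterior mean. Arms attaining $M_t$ are *greedy*. Let $\zeta$ be independent of everything else, with $P(\zeta=t)=(1-\gamma)\gamma^t$ for $t\ge0$. The Bayes' return of a policy $\pi$, multiplied by $1-\gamma$, is $V^\pi=Er_\zeta$. Its maximum is $V^*$. Both $V^*$ and $EM_t$ are at most the sum of the prior means.

For one arm and a charge $\Lambda\ge0$ put
$$\phi(\Lambda)=(1-\gamma)\sup_{\tau\ge0}E\sum_{t<\tau}\gamma^t(m-\Lambda),$$
where $\tau$ ranges over stopping times for the arm's rewards. The Gittins index $\nu^{GI}$ is the least $\Lambda$ with $\phi(\Lambda)=0$. Nonnegativity gives $0\le\phi\le\mu$ and $\nu^{GI}\le K\mu$. Since a free observation can be ignored, $\phi(\Lambda)$ is a submartingale as the arm's state evolves.

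Under any policy, Bellman's equation shows that the sum $\Phi_t$ of the arms' values $\phi_a(\Lambda)$ satisfies $(1-\gamma)(r_t-\Lambda)\le\Phi_t-\gamma E_t\Phi_{t+1}$. Here $E_t$ denotes expectation given the history at time $t$. Summing with weights $\gamma^t$ gives the familiar Lagrangian bound (compare Guha and Munagala, 2013)
$$V^*\le\Lambda+\sum_a\phi_a(\Lambda).\tag{2.2}$$

### 2.2 One-step policies

For an arm define
$$S^{(d)}(\lambda)=\mu+HE(\mu^{+d}-\lambda)^+,\qquad S=S^{(1)}.$$
These functions are continuous and nonincreasing. One arm *dominates* another if it has strictly larger $\mu$ and strictly smaller $n$. The four policies of Edwards et al. (2016) are as follows, with ties broken arbitrarily.

- **KG** maximises the score $\mu_a+H\nu_a^{KG}$, where $\nu_a^{KG}$ is the expected increase in $M$ from pulling $a$. Unless $a$ is the only greedy arm, its score is $S_a(M)$.
- **NKG** maximises the same score over arms which are not dominated.
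- **PKG** is KG with one change. If there is only one greedy arm, and it leads by $x$, its $\nu^{KG}$ is replaced by $E(\mu^{+1}-\mu-x)^+$.
- **KGI** maximises the index $\nu^{KGI}$, the unique root of $S(\lambda)=\lambda$. We have $\mu\le\nu^{KGI}\le\nu^{GI}$.

**Definition 1.** A policy is a *$d$-step policy* if it pulls a non-greedy arm $a$ only when $S_a^{(d)}(M)\ge M$.

All four policies are one-step policies, because a greedy arm is never dominated and has score and index at least $M$.

We use the following telescoping bound repeatedly. Let $\sigma$ be a stopping time, and let $q_t$ and $U_t\ge0$ be adapted and bounded in $L^1$. Suppose that
$$q_t+H(E_tU_{t+1}-U_t)\ge U_t\quad\text{for }t<\sigma.\tag{2.3}$$
This says that $(1-\gamma)q_t\ge U_t-\gamma E_tU_{t+1}$, and so
$$E[q_\zeta;\zeta<\sigma]\ge U_0-E[U_\sigma;\sigma\le\zeta].\tag{2.4}$$

**Lemma 2.** *Every one-step policy has $V^\pi\ge M_0$. More generally, for any stopping time $\sigma$,*
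$$V^\pi\ge E[r_\zeta;\zeta<\sigma]+E[M_\sigma;\sigma\le\zeta].$$

**Proof.** Condition (2.3) holds at all times with $q=r$ and $U=M$. For a non-greedy pull this is Definition 1, and for a greedy pull it holds because $M$ is a submartingale. Hence $V^\pi\ge M_0$. Applying this from time $\sigma$ onwards gives the second claim. ∎

### 2.3 Worst-case ratios

Let $\rho^\pi$ be the supremum of $V^*/V^\pi$ over problems with discount factor $\gamma$ and at most $k$ arms, within a stated class of families. Our results are collected below. Terms $o(1)$ vanish as $N\to\infty$. The Exponential column gives the supremum over $k$ and $\gamma$ as well. The bound $K/72$ assumes $K\ge50$ and $k\ge2K\ln K$.

| Policy | Bernoulli | Exponential | All families |
|---|---|---|---|
| Any one-step | $\ge(1-o(1))\ln N$ | $\ge e$ | $\ge(1-o(1))\ln N$ |
| KGI | $(1+o(1))\ln N$ | $e$ | $(1+o(1))\ln N$ |
| KG | $(1+o(1))\ln N$ | $\le106$ | $\le(e+o(1))\ln N$ |
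| PKG | $(1+o(1))\ln N$ | not determined | not determined |
| NKG | in $[K/72,K]$ | $\infty$ | in $[K/72,K]$ |

## 3 The cost of prohibiting dominated actions

Lemma 2 and Eq. (2.2) with $\Lambda=KM_0$ give $\rho^\pi\le K$ for every one-step policy, including the greedy policy. For NKG this trivial bound has the right order. The reason is that a greedy arm can dominate all the good arms while receiving no learning bonus itself. NKG then pulls neither it nor them.

**Theorem 3.** *(a) For every $K\ge50$ there is a Bernoulli MAB with at most $2K\ln K$ arms on which $V^{KG}\ge1/8$ and $V^{NKG}\le9/K$.*

*(b) The ratio $V^*/V^{NKG}$ is unbounded over Exponential MABs.*

**Proof.** (a) Put $p=1/K$. Take one *blocking* arm in state $(2p,1)$, $\lceil K\rceil$ *good* arms in state $(2p,2)$ and $\lceil K\ln K\rceil$ *decoys* in state $(8p^2,1)$.

Suppose that no success has occurred and that the blocking arm has not been pulled. Then $M=2p$ and all other means are at most $p$. A failure would leave the blocking arm with mean $p$, so its $\nu^{KG}$ is zero and its score is $2p$. An untried good arm has score
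$$p+(1-p)(1-4p)/3>0.3.$$
An untried decoy has score
$$8p^2+4p(1-p)(1-4p+8p^2)\in(3p,5p).$$
A failure lowers the score of either kind of arm.

KG therefore tries the good arms in turn until it sees a success, at which point $M\ge1/3$. Since $1-p=\gamma$, Lemma 2 gives
$$V^{KG}\ge\frac13\sum_{j=1}^{\lceil K\rceil}p\gamma^{2j-1}\ge\frac{\gamma(1-e^{-2})}{3(1+\gamma)}>\frac18.$$

The blocking arm dominates every good arm and every decoy which has failed. No arm dominates an untried decoy. So NKG tries the decoys in turn until one succeeds or none is left. Rewards are at most $1$, and hence
$$V^{NKG}\le8p^2+8p^2H+\gamma^{K\ln K}\le9p.$$

(b) Let $H>4$. Take a blocking arm $(2,1)$, $J$ good arms $(2,2)$ and $J'$ decoys $(\Sigma,\eta)$, where $\eta<1$ and $(\Sigma/(1+\eta))^{1+\eta}=4\eta/H$. As $\eta\to0$ the mean of a decoy tends to $4/H<1$.

While all other means are at most $1$, the blocking arm has score $2$ and dominates the good arms and the used decoys. By Eq. (2.1) an untried decoy has score at least $4\cdot2^{-\eta}>2$. So NKG tries decoys until one has posterior mean above $1$ or none is left. Bounding the subsequent return by the sum of the means gives
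$$V^{NKG}\le1+HE[\mu^{+1}+2k;\mu^{+1}>1]+2k\gamma^{J'}=5+4\eta+8k\eta+2k\gamma^{J'}.$$
For any $J$ and $\gamma$ this is at most $6$ if we take $J'$ large and then $\eta$ small.

Pulling each good arm once and keeping the best earns at least $\gamma^JE\max_a\mu_a^{+1}$, the maximum being over good arms. This is unbounded as $J$ and $\gamma$ vary. ∎

In part (a), each of KG's pulls of an untried good arm is a dominated action.

## 4 Lower bounds for policies with limited lookahead

Our constructions add an almost known arm which a $d$-step policy is very unlikely to leave.

**Lemma 4.** *In a Bernoulli or Exponential MAB, suppose that $S_a^{(d)}(\lambda)<\lambda$ for every arm, where $\lambda$ is a possible mean. Add an arm $0$ in state $(\lambda n_0,n_0)$. Then $V^\pi\le\lambda+o(1)$ as $n_0\to\infty$, uniformly over $d$-step policies.*

**Proof.** There is $\epsilon>0$ such that $S_a^{(d)}(x)<x$ for all original arms and all $x\ge\lambda-\epsilon$. A $d$-step policy therefore pulls arm $0$ until its posterior mean falls below $\lambda-\epsilon$. Let $F$ be the event that this ever happens along arm $0$'s reward sequence. Doob's inequality gives $P(F)\le E|m_0-\lambda|/\epsilon\to0$. As $F$ is independent of the other arms, $V^\pi\le\lambda+P(F)\sum_{a\ne0}\mu_a$. ∎

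### 4.1 Bernoulli rewards

**Theorem 5.** *For Bernoulli rewards, every one-step policy has $\rho^\pi\ge(1-o(1))\ln N$.*

**Proof.** Put $\ell=\ln N$, $\alpha=1/\ell$ and $\beta=\ell^2$. Take $J=\lfloor N/\ell^7\rfloor$ arms with $Beta(\alpha,\beta)$ priors. One success leaves an arm's mean below $\lambda=(1+\alpha)/\beta$, so $S(\lambda)=\mu<\lambda$. By Lemma 4, one further arm ensures that $V^\pi\le(1+o(1))/\beta$.

The prior density at $u$ is at least $\alpha(1-u)^{\beta-1}$. For $x=(\ell-11\ln\ell)/\beta$ and large $N$ it follows that
$$P(m>x)\ge\frac\alpha\beta(1-x)^\beta\ge\ell^{-3}e^{-\beta x-\beta x^2}\ge\frac{\ell^8}{eN}.$$
So, with probability tending to one, one of the $J$ arms has $m>x$.

Pull each of them $\lceil\ell^5\rceil$ times and then keep the arm with the largest sample mean. By Hoeffding's inequality, all sample means are within $1/\beta$ of the true means with probability at least $1-2/N$. The sampling takes $o(K)$ pulls. Hence
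$$V^*\ge(1-o(1))(x-2/\beta)=(1-o(1))\ell/\beta.\qquad∎$$

The learning bonuses of the $J$ arms are exactly zero here, so replacing $H$ in the scores by a tuning constant does not help.

### 4.2 Exponential rewards

**Theorem 6.** *For Exponential rewards, every one-step policy has $\sup_{k,\gamma}\rho^\pi\ge e$.*

**Proof.** Fix $0<\omega<e$ and an integer $n\ge1$, and take arms in state $(1,n)$. Let $\nu$ be their KG index. As $K\to\infty$ we have $\nu\to\infty$, and the equation $S(\nu)=\nu$ together with Eq. (2.1) gives
$$K((n+1)\nu)^{-(n+1)}\to n.$$
By Lemma 4, one further arm keeps $V^\pi$ below any given number exceeding $\nu$.

Put $j=(n+1)^2$. Then $\mu^{+j}=1/((n+j)Z)$ with $Z\sim Beta(n+1,j)$, and $P(Z<z)\sim\binom{n+j}{n+1}z^{n+1}$ as $z\to0$. So $p=P(\mu^{+j}>\omega\nu)$ satisfies
$$A_n:=\lim_{K\to\infty}\frac{Kp}{j}=\frac nj\binom{n+j}{n+1}\Big(\frac{n+1}{(n+j)\omega}\Big)^{n+1}\ge\frac{n}{ej}\,\frac{(n+1)^{n+1}}{(n+1)!\,\omega^{n+1}}.$$
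By Stirling's formula $A_n\to\infty$ as $n\to\infty$.

Now test the arms in turn with $j$ pulls each, and keep the first whose posterior mean then exceeds $\omega\nu$. In the limit $k\to\infty$ this earns at least
$$\omega\nu\,\frac{\gamma^jp}{1-\gamma^j(1-p)}\ge\omega\nu\,\frac{\gamma^jp}{j/K+p}.$$
Letting $K\to\infty$ shows that the supremum is at least $\omega A_n/(1+A_n)$. Finally let $n\to\infty$ and then $\omega\uparrow e$. ∎

### 4.3 Longer lookahead

Definition 1 credits a $d$-step policy with $d$ observations for the price of one. Even so, the logarithmic loss persists until $d$ is almost the whole horizon.

**Proposition 7.** *Fix $\epsilon\in(0,1)$. For Bernoulli rewards, large $K$, $k\ge K$ and $d\le K^{1-\epsilon}$, every $d$-step policy has $\rho^\pi\ge\epsilon^2(\ln K)/200$.*

**Proof.** Put $\beta=\lceil K^{1-\epsilon/2}\rceil$ and take $J=\lfloor K/(2\beta)\rfloor$ arms with $Beta(1,\beta)$ priors. Let $X_h$ count an arm's successes in $h$ pulls. Viewing $m$ as the least of $\beta$ uniform variables gives
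$$P(X_h\ge j)=\prod_{i=0}^{j-1}\frac{h-i}{\beta+h-i},\qquad j\le h.$$
With $j_0=\lceil4/\epsilon\rceil$ we have $P(X_d\ge j_0)\le K^{-2}$. For $\lambda=j_0/\beta$ this gives $S^{(d)}(\lambda)\le1/\beta+1/K<\lambda$. By Lemma 4 we can arrange that $V^\pi\le5/(\epsilon\beta)$.

Pulling each of the $J$ arms $\beta$ times discounts later rewards by $\gamma^{J\beta}\ge1/2$. Also $P(X_\beta\ge j)\ge3^{-j}$ for $j\le\beta/2$. Taking $j=\lfloor\log_3J\rfloor$, we find that with probability at least $1-1/e$ some arm reaches a posterior mean of at least $(\log_3J)/(3\beta)$. Thus $V^*\ge0.09(\ln J)/\beta$. The result follows because $\ln J\sim(\epsilon/2)\ln K$. ∎

## 5 The KG index and the Gittins index

The examples above use arms whose Gittins index far exceeds their KG index. We now show that no family or conjugate prior gives an asymptotically larger discrepancy than the Bernoulli one. Put
$$c(x)=\ln x+\ln(2+\ln x)+7.$$

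**Theorem 8.** *For every family in Section 2.1, every state and every $x\ge1$,*
$$\phi\big(c(x)\,\nu^{KGI}\big)\le\mu\Big(\frac1x-\frac1K\Big)^+.$$
*In particular, $\nu^{KGI}\le\nu^{GI}\le c(K)\,\nu^{KGI}$.*

The proof rests on two lemmas. Let
$$D(\theta',\theta)=\psi(\theta)-\psi(\theta')-\psi'(\theta')(\theta-\theta')$$
be the relative entropy of the reward law at $\theta'$ with respect to that at $\theta$. Define $\hat\theta$ by $\psi'(\hat\theta)=\mu$ and put $L(\theta)=nD(\hat\theta,\theta)$. The prior density is then $g=g(\hat\theta)e^{-L}$.

**Lemma 9.** *For $\ell\ge0$ we have $E[(m-\mu)^+;L>\ell]\le\mu e^{-\ell}$. For each fixed $\theta$ we have*
$$n\int D(\theta',\theta)g(\theta')\,d\theta'\le L(\theta)+1.$$

**Proof.** The function $L$ is strictly convex, with $L'=n(m-\mu)$. It grows at least linearly at an infinite end of $\Theta$. It tends to infinity at a finite end because $\Theta$ is open. Hence
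$$E[(m-\mu)^+;L>\ell]=g(\hat\theta)e^{-\ell}/n.$$
Taking $\ell=0$ shows that $g(\hat\theta)/n\le\mu$, which proves the first claim.

For the second,
$$nD(\theta',\theta)=L(\theta)-L(\theta')+L'(\theta')(\theta'-\theta).$$
Here $L(\theta')\ge0$. Since $L'g=-g'$, integration by parts shows that the last term has prior mean $1$. ∎

**Lemma 10.** *Let $P$ and $Q$ be probability measures, let $0\le X\le1$ and let $s>0$. Then*
$$(1-e^{-s})E_QX\le \mathrm{KL}(P\|Q)+sE_PX.$$

**Proof.** By the Donsker–Varadhan inequality the right side is at least $-\ln E_Qe^{-sX}$. This is at least $E_Q(1-e^{-sX})\ge(1-e^{-s})E_QX$. ∎

We apply Lemma 10 twice. Applied to one reward, it shows that a plausible parameter can have a very large mean only through very large rewards, which one-step lookahead already counts. Applied to a stopped sequence, in the manner of Lai and Robbins (1985), it limits how strongly a stopping rule can favour such parameters.

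**Proof of Theorem 8.** Put $\lambda=\nu^{KGI}\ge\mu$ and $\Lambda=c(x)\lambda$. Let
$$\ell=\ln x,\qquad s=\ln(2+\ell),\qquad\kappa=\frac1{1-e^{-s}}=\frac{\ell+2}{\ell+1},\qquad A=1+\kappa(\ell+1+s).$$
Since $s\le\ell+1$, we have $A\le c(x)-3$.

*Step 1: the mean.* Let $Y$ be a reward, and put $y_0=(n+1)\lambda$ and $b(\theta)=E_\theta(Y-y_0)^+$. Apply Lemma 10 to $X=\min(Y/y_0,1)$, with $P$ and $Q$ the laws at $\hat\theta$ and $\theta$. As $n\mu\le y_0$, we get $nE_\theta X\le\kappa(L(\theta)+s)$. Adding $E_\theta X\le1$ gives
$$m(\theta)=y_0E_\theta X+b(\theta)\le A\lambda+b(\theta)\quad\text{if }L(\theta)\le\ell.\tag{5.1}$$
We have $Eb\le\mu$. We also have $Eb\le(n+1)E(\mu^{+1}-\lambda)^+$, because $\Sigma>0$. Therefore
$$\Big(1+\frac H{n+1}\Big)Eb\le S(\lambda)=\lambda.\tag{5.2}$$

*Step 2: the stopping rule.* Fix a stopping time $\tau\ge1$ and put
$$w(\theta)=E_\theta\sum_{t<\tau}\gamma^t\in[1,K],\qquad w_0=\frac1{E(1/w)}\ge1.$$
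Then $P_\theta(\zeta<\tau)=w(\theta)/K$ and $E_\theta(\tau\wedge\zeta)=\gamma w(\theta)$.

Consider the joint law of $\zeta$ and the first $\tau\wedge\zeta$ rewards, which together determine whether $\zeta<\tau$. By Wald's identity, its relative entropy at $\theta'$ with respect to $\theta$ is $\gamma w(\theta')D(\theta',\theta)$. Lemma 10, applied to the indicator of $\{\zeta<\tau\}$, gives
$$w(\theta)/w(\theta')\le\kappa\big(HD(\theta',\theta)+s\big).$$
Average over $\theta'$ using Lemma 9. If $L(\theta)\le\ell$ we obtain $nw(\theta)/w_0\le\kappa(H(\ell+1)+ns)$. Adding $w(\theta)/w_0\le H+1$ and dividing by $n+1$ yields
$$w(\theta)\le Aw_0\Big(1+\frac H{n+1}\Big)\quad\text{if }L(\theta)\le\ell.\tag{5.3}$$

*Step 3: gains and losses.* Use Eqs. (5.1)–(5.3) on $\{L\le\ell\}$ and Lemma 9 on its complement. This gives
$$E[(m-\Lambda)^+w]\le Aw_0\lambda+K\mu/x.$$
Since $0\le(\Lambda-m)^+\le\Lambda$, the Cauchy–Schwarz inequality gives
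$$E[(\Lambda-m)^+w]\ge w_0\Big(E\sqrt{(\Lambda-m)^+}\Big)^2\ge w_0\frac{(\Lambda-\mu)^2}{\Lambda}\ge w_0(\Lambda-2\mu)\ge Aw_0\lambda+\mu.$$
Subtracting,
$$E\sum_{t<\tau}\gamma^t(m-\Lambda)=E[(m-\Lambda)w]\le\mu(K/x-1).$$
Divide by $K$ and take the supremum over $\tau$, including $\tau=0$. The bound on $\nu^{GI}$ is the case $x=K$. ∎

For Exponential rewards the logarithm disappears. To see this we use the perfect-information bound on the Gittins index, as in Gutin and Farias (2016) and Russo (2019).

**Proposition 11.** *For Exponential rewards, $\nu^{GI}\le e\,\nu^{KGI}$ in every state.*

**Proof.** Since $\Gamma(z+1)\ge(z/e)^z$,
$$P(m>x)\le\frac{(\Sigma/x)^{n+1}}{\Gamma(n+2)}\le\Big(\frac{e\Sigma}{(n+1)x}\Big)^{n+1}.$$
By Eq. (2.1), $m$ is stochastically smaller than $e\mu^{+1}$. With $\lambda=\nu^{KGI}$, every $\tau\ge1$ therefore satisfies
$$E\sum_{t<\tau}\gamma^t(m-e\lambda)\le\mu-e\lambda+HE(m-e\lambda)^+\le e(S(\lambda)-\lambda)=0.\qquad∎$$

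## 6 Policies which attain the lower bounds

### 6.1 The KGI policy

We pass from indices to returns by adapting the prevailing charge argument of Weber (1992). Given an index, call its running minimum along an arm's history the arm's *charge*. Weber's argument shows that $V^*$ equals the expected Gittins charge of the arm which the GI policy pulls at time $\zeta$.

**Theorem 12.** *Every MAB of Section 2.1 has $V^*\le c(K)V^{KGI}$. Every Exponential MAB has $V^*\le eV^{KGI}$, and $e$ is best possible.*

**Proof.** By Theorems 6 and 8 and Proposition 11, it suffices to show that $V^*\le CV^{KGI}$ whenever $\nu^{GI}\le C\nu^{KGI}$ in all states.

Use the charges derived from $\nu^{KGI}$, and let $\xi_t$ be the charge of the arm which KGI pulls at time $t$. By induction on $t$, KGI always pulls an arm of largest charge and stays with it while its index exceeds its charge. Each arm's charges are nonincreasing. So, for any fixed reward sequences of the arms, KGI maximises the discounted sum of charges over all orders of play. Gittins charges are at most $C$ times these charges, and hence $V^*\le CE\xi_\zeta$.

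It remains to show that $E\xi_\zeta\le V^{KGI}$. Put $U_t=(r_t-\xi_t)^+$. For the arm pulled at time $t$ we have
$$S(\xi_t)-\xi_t\ge KU_t.$$
If $U_t=0$ this holds because the arm's index is at least $\xi_t$. Otherwise it follows from Jensen's inequality.

If the arm's new mean exceeds $\xi_t$, it is pulled again at the same charge. So $(\mu^{+1}-\xi_t)^+\le U_{t+1}$. Thus Eq. (2.3) holds at all times with $q_t=r_t-\xi_t$, and Eq. (2.4) gives $E(r_\zeta-\xi_\zeta)\ge0$. ∎

### 6.2 KG, PKG and the number of arms

KG and PKG are not index policies and need a different argument. That argument also replaces $K$ by $N$ in the bound for KGI.

**Theorem 13.** *(a) Uniformly over all families in Section 2.1, $\rho^{KGI}\le(1+o(1))\ln N$ and $\rho^{KG}\le(e+o(1))\ln N$.*

*(b) For Bernoulli rewards, each of $\rho^{KG}$, $\rho^{PKG}$ and $\rho^{KGI}$ equals $(1+o(1))\ln N$.*

*(c) For Exponential rewards, $\rho^{KG}\le106$.*

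Fix levels $0<\lambda\le B$, and call an arm *quiet* if $S(\lambda)\le B$. Let $\sigma$ be the first time at which either $M_t\ge\lambda$ or at most one arm is not quiet. Put
$$G=\{\sigma\le\zeta,\ M_\sigma<\lambda\}.$$
The next two lemmas show that $V^*$ is small unless $G$ is unlikely, and that $G$ is not unlikely if the policy earns little.

**Lemma 14.** *Let $\pi$ be a one-step policy with $V^\pi\le\lambda$ and $P(G)\ge\delta>0$. Suppose that $\phi(\Lambda)\le\lambda/k$ in every quiet state with mean below $\lambda$. Then*
$$V^*\le\Lambda+C_\delta\lambda,\qquad C_\delta=\frac6\delta\ln\frac2\delta.$$

**Proof.** Write $\phi_a(t)$ for arm $a$'s value of $\phi(\Lambda)$ at time $t$. Put $R=6\lambda/\delta$ and
$$\Pi_t=\prod_a\big(1-\phi_a(t)/R\big)^+.$$
Before $\sigma$ every factor lies in $(0,1]$, and only one changes at each pull. Each $\phi_a$ is a submartingale bounded by $M$, and $(1-z)^+=1-z+(z-1)^+$. Therefore
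$$E_t\Pi_{t+1}\le\Pi_t+E_t(M_{t+1}-R)^+/R\quad\text{for }t<\sigma.$$
As $M_t<R$ before $\sigma$, Lemma 2 gives
$$E\Pi_{\sigma\wedge\zeta}\le\Pi_0+E[M_\sigma;\sigma\le\zeta]/R\le\Pi_0+\lambda/R.$$

On $G$ we have $\sum_a\phi_a(\sigma)\le2\lambda$, and so $\Pi_\sigma\ge1-2\lambda/R$. It follows that
$$\exp\Big(-\sum_a\phi_a(0)/R\Big)\ge\Pi_0\ge\delta-3\lambda/R=\delta/2.$$
Now apply Eq. (2.2). ∎

**Lemma 15.** *(i) Under KG, $1-P(G)\le e^{\lambda/B}V^{KG}/\lambda$.*

*(ii) Under KGI with $B=\lambda$, $1-P(G)\le V^{KGI}/\lambda$.*

*(iii) Under PKG with Bernoulli rewards, if $V^{PKG}\le\lambda<B$ then*
$$1-P(G)\le\frac{V^{PKG}}\lambda+\frac{6\lambda}{B-\lambda}.$$

**Proof.** Before $\sigma$ at least two arms are not quiet. At least one of them is not the only greedy arm, and so has score $S_a(M_t)\ge S_a(\lambda)>B$. Hence KG and PKG pull arms whose scores exceed $B$.

(i) Let $u(x)=\lambda e^{(x-\lambda)/B}$ for $x\le\lambda$ and $u(x)=x$ otherwise. This function is convex and increasing, with $u'=u/B\le1$ below $\lambda$. For $t<\sigma$,
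$$r_t+H\big(E_tu(M_{t+1})-u(M_t)\big)\ge u'(M_t)\big(r_t+H(E_tM_{t+1}-M_t)\big)\ge u(M_t).$$
The function $u(x)-x$ is at most $u(0)$ and vanishes for $x\ge\lambda$. So Eq. (2.4) and Lemma 2 give
$$V^{KG}\ge u(M_0)-E[u(M_\sigma)-M_\sigma;\sigma\le\zeta]\ge u(0)(1-P(G)).$$

(ii) Before $\sigma$, KGI pulls an arm with $S(\lambda)>\lambda$. This is Eq. (2.3) with $q=r$ and $U_t=u(M_t)$, where now $u(x)=\max(x,\lambda)$. Conclude as in (i).

(iii) Let $x_t$ be the gap between the two largest means. If there is only one greedy arm, let $h_t=(1-\mu)/(n+1)$ be the rise in its mean on a success. Put $z_t=x_t$ if there is only one greedy arm and $x_t<h_t$, and put $z_t=0$ otherwise.

Fix $t<\sigma$. Write $\nu=E_tM_{t+1}-M_t\ge0$, and write the PKG score of the pulled arm as $r_t+H\nu'$. Then $\nu'\ge(B-\lambda)/H>0$. The sum $2M-x$ of the two largest means is a submartingale, so $E_tx_{t+1}\le x_t+2\nu$. We claim that
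$$E_tz_{t+1}\le z_t+3\nu-\nu'.\tag{6.1}$$

Suppose first that the pulled arm is the only greedy arm. Then $\nu'=r_t(h_t-x_t)>0$, so $z_t=x_t$. A success makes the gap $x_t+h_t>h_{t+1}$ and hence gives $z_{t+1}=0$. Thus
$$E_tz_{t+1}\le E_tx_{t+1}-r_t(x_t+h_t)\le z_t+2\nu-\nu'.$$

In all other cases $\nu'=\nu$. If $z_t=x_t$, Eq. (6.1) follows from $z_{t+1}\le x_{t+1}$. If $z_t=0<x_t$, a failure leaves $z_{t+1}=0$. Since $\nu>0$, a success puts the pulled arm in the lead by $M_{t+1}-M_t$. So $E_tz_{t+1}\le\nu$, and Eq. (6.1) is proved.

The nonnegative process $3M-z$ therefore has drift at least $(B-\lambda)/H$ before $\sigma$. Using $E(\sigma\wedge\zeta)=HP(\zeta<\sigma)$ and Lemma 2,
$$(B-\lambda)P(\zeta<\sigma)\le3EM_{\sigma\wedge\zeta}\le3(\lambda+V^{PKG})\le6\lambda.$$
Lemma 2 also gives $P(\sigma\le\zeta,M_\sigma\ge\lambda)\le V^{PKG}/\lambda$. These two events make up the complement of $G$. ∎

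**Proof of Theorem 13.** (a) Fix $\delta\in(0,1)$. For KGI take $\lambda=B=V^{KGI}/(1-\delta)$, and for KG take $\lambda=B=eV^{KG}/(1-\delta)$. Lemma 15 gives $P(G)\ge\delta$.

A quiet arm has $\nu^{KGI}\le\lambda$, so Theorem 8 with $x=N$ gives $\phi(c(N)\lambda)\le\lambda/k$. By Lemma 14,
$$\rho^{KGI}\le\frac{c(N)+C_\delta}{1-\delta},\qquad\rho^{KG}\le e\,\frac{c(N)+C_\delta}{1-\delta}.$$
Divide by $\ln N$, let $N\to\infty$ and then let $\delta\to0$.

(b) By Theorem 5 and part (a), only the upper bounds for $\pi=$ KG and $\pi=$ PKG remain. Fix $\delta\in(0,1/2)$ and take $\lambda=V^\pi/(1-2\delta)$ and $B=(1+6/\delta)\lambda$. For both policies Lemma 15 gives $P(G)\ge\delta$.

Let $\mu^\uparrow$ be an arm's mean after one success. Then
$$\nu^{GI}\le\mu+H\mu\mu^\uparrow.\tag{6.2}$$
Indeed, nothing is earned before the first success. A pull preceded only by failures succeeds with probability at most $\mu$, and the expected discounted reward from that success onwards is at most $1+H\mu^\uparrow$.

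Now consider a quiet state with $\mu<\lambda$. If $\mu^\uparrow\le(1+\delta)\lambda$ then $\nu^{KGI}\le(1+\delta)\lambda$, and Theorem 8 applies. Otherwise $\mu^\uparrow\le(1+1/\delta)(\mu^\uparrow-\lambda)$, and Eq. (6.2) gives $\nu^{GI}\le(1+1/\delta)B$. In both cases $\phi(\Lambda)\le\lambda/k$ for
$$\Lambda=(1+\delta)c(N)\lambda+(1+1/\delta)B.$$
Lemma 14 now bounds $\rho^\pi$ by $\frac{1+\delta}{1-2\delta}c(N)$ plus a constant depending only on $\delta$. Conclude as in (a).

(c) Repeat the argument of (a) for KG with $\delta=1/2$. Proposition 11 allows $\Lambda=e\lambda$, which gives $\rho^{KG}\le2e(e+12\ln4)<106$. ∎

## 7 Conclusion

For nonnegative rewards, the best worst-case ratio available to a one-step policy is $(1+o(1))\ln N$. KGI achieves it, so no further one-step repair can improve the leading term. On Bernoulli bandits KG achieves it too. Its worst-case loss there comes from short lookahead, and dominated actions add nothing to first order. Prohibiting those actions without correcting the greedy arm's score raises the loss from logarithmic to linear in the horizon.

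These are worst-case statements. Our examples give different arms different priors, so they do not conflict with the gains which Edwards et al. (2016) observed with common priors. We have not determined the leading constant for KG over all families, which lies between $1$ and $e$, or the ratio for PKG outside the Bernoulli case. Finite horizons are not treated.
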